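\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ve}{\bm{e}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mR}{\bm{R}}

\title{A Short Proof of Geometric Convergence\\ for Descent on the Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the descent method of Fasoulakis, Markakis, Roussakis and Santorinaios for 2-player zero-sum games. Their main theorem states that the duality gap decreases geometrically and that a $\delta$-Nash equilibrium is reached in $O(\frac{1}{\rho\delta}\log\frac1\delta)$ iterations, where $\rho$ is the tolerance on best responses. We prove this theorem with two one-line inequalities. The conclusion is also stronger: every step multiplies the gap by at most $1-\rho/2$, so the unmodified algorithm stops within $\lceil\frac2\rho\ln\frac1\delta\rceil$ iterations. This bound is tight up to a constant factor, and the guarantees for the two variants with decaying parameters follow from the same contraction.
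\end{abstract}

\section{Introduction}

This note concerns the computation of approximate Nash equilibria in bilinear zero-sum games. The equilibria of such a game are the zeros of the duality gap, which is the sum of the players' regrets. The gap is convex, so it is natural to minimize it by descent.

Fasoulakis, Markakis, Roussakis and Santorinaios \cite{FMRS25} proposed a method of this kind. Each iteration solves a linear program whose constraints come only from the current $\rho$-best responses, and moves a fraction $\rho/2$ of the way to its solution. Their main theorem\footnote{All statement numbers and comparisons refer to the arXiv version of \cite{FMRS25}.} (Theorem 15) bounds the number of iterations needed for a $\delta$-Nash equilibrium by $O(\frac{1}{\rho\delta}\log\frac1\delta)$, through a contraction factor of $1-\rho\delta/4$. They then obtain $O(\frac1\rho\log\frac1\delta)$ for a variant in which $\delta$ decays (Theorem 19), and $O(1/\sqrt\delta)$ when $\rho$ decays too (Theorem 20).

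\subsection{Our Contributions}

In Section~\ref{sec:proof} we give a short proof of the main theorem, for the same algorithm and the same step size. It yields the better factor $1-\rho/2$, and hence the bound $O(\frac1\rho\log\frac1\delta)$ with no decaying schedule. Section~\ref{sec:decay} recovers the other two theorems.

The proof in \cite{FMRS25} tracks where the new best responses lie. Its longest computation, done once for each player, shows that the best payoff after a step is attained among the old $\rho$-best responses (Lemma 16). The change in the gap is then bounded by an approximate directional derivative, which gives an additive decrease (Lemmas 12 and 17). This is finally converted into a multiplicative decrease (Corollary 18).

Our observation is that there is no need to locate the new best responses. The gap is a maximum of linear functions, one for each pair of pure strategies, and each of them can be compared directly with the value that we want to reach. The functions that appear in the linear program are nonpositive at its solution. The others start too far below the maximum to matter. This handles both players at once, with no derivative and no additive stage.

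Our only outside fact, also used in \cite{FMRS25}, is that a zero-sum game has an equilibrium. For completeness, Appendix~\ref{app:minimax} derives it in a few lines from our single lemma.

\subsection{Related Work}

The closest work is \cite{FMRS25}, and we know of no other proof of its main theorem. The algorithm is theirs, and so is the use of the margin $\rho$ to control the strategies left out of the linear program. They in turn adapt descent procedures for general games \cite{TS08,DFSS17,DFM23}. The better factor is also within reach of their computation: it would follow from bounding the derivative in the last line of the proof of their Lemma 17 by minus the current gap, in place of $-\delta$. That route still passes through their Lemma 16. In optimization, choosing a direction from the nearly active constraints is a classical device \cite{Z60,DM74}.

Similar contractions are known for learning dynamics. Under continuous-time best-response dynamics, the gap at time $t$ is at most $e^{-t}$ times its initial value \cite{H98,HS06}, and our lemma is a discrete counterpart of this fact. More recently, Markakis and Santorinaios \cite[Lemma 1]{MS26} showed that a step of size $\eta$ toward a pair of pure best responses multiplies the gap by $1-\eta$, provided that both remain best responses after the step. They use this to analyze a variant of fictitious play.

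\section{Preliminaries}

Let $(\mR,-\mR)$ be a zero-sum game, where $\mR\in[0,1]^{m\times n}$ holds the payoffs of the row player. (In \cite{FMRS25}, $m=n$.) A \emph{profile} $\vz=(\vx,\vy)$ consists of a probability vector $\vx$ on the rows and a probability vector $\vy$ on the columns. We write $\ve_i$ for the $i$th unit vector.

\begin{definition}[Regrets and duality gap]
The regrets of the two players at $\vz=(\vx,\vy)$ are the nonnegative numbers $\max_i\ve_i^\top\mR\vy-\vx^\top\mR\vy$ and $\vx^\top\mR\vy-\min_j\vx^\top\mR\ve_j$. The profile is a $\delta$-Nash equilibrium ($\delta$-NE) if both are at most $\delta$. The duality gap is their sum,
\[
V(\vz)=\max_i\ve_i^\top\mR\vy-\min_j\vx^\top\mR\ve_j .
\]
\end{definition}

In particular $0\le V\le1$, and every profile with $V(\vz)\le\delta$ is a $\delta$-NE.

\begin{definition}[$\rho$-best responses]
At a profile $\vz=(\vx,\vy)$, the slack of row $i$ is $\max_k\ve_k^\top\mR\vy-\ve_i^\top\mR\vy$, and the slack of column $j$ is $\vx^\top\mR\ve_j-\min_k\vx^\top\mR\ve_k$. A row or column is a $\rho$-best response if its slack is at most $\rho$. We write $B^\rho(\vz)$ for the set of pairs $(i,j)$ in which row $i$ and column $j$ are both $\rho$-best responses.
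\end{definition}

\subsection{Warmup: Duality Gap Properties}

For a row $i$ and a column $j$, put
\[
g_{ij}(\vz)=\ve_i^\top\mR\vy-\vx^\top\mR\ve_j,
\qquad\text{so that}\qquad V(\vz)=\max_{i,j}g_{ij}(\vz).
\]
Each $g_{ij}$ is linear in $\vz$ and is at most $1$ at every profile. The difference $V(\vz)-g_{ij}(\vz)$ is the sum of the slacks of row $i$ and column $j$. Slacks are nonnegative, so
\begin{equation}\label{eq:slack}
g_{ij}(\vz)<V(\vz)-\rho\qquad\text{for all }(i,j)\notin B^\rho(\vz).
\end{equation}
We also recall that equilibria exist.

\begin{theorem}[von Neumann \cite{VN28}]\label{thm:minimax}
There is a profile $\vz^*$ with $V(\vz^*)=0$.
\end{theorem}

\section{Descent on the Duality Gap: Theoretical Analysis}

\subsection{The Main Algorithm}

The following is Algorithm 1 of \cite{FMRS25} in our notation, with its subroutine FindDirection written out as step 1.

\begin{tcolorbox}[title={Algorithm 1: Descent on the duality gap.}]
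INPUT: A game $(\mR,-\mR)$ and parameters $\delta,\rho,\varepsilon\in(0,1]$.

\medskip
Start from any profile $\vz$. While $V(\vz)>\delta$:
\begin{enumerate}
\item Find a profile $\vz'$ and a number $\gamma$ that solve the linear program
\[
\text{minimize }\gamma\quad\text{subject to}\quad g_{ij}(\vz')\le\gamma\ \text{ for all }(i,j)\in B^\rho(\vz).
\]
\item Replace $\vz$ by $(1-\varepsilon)\vz+\varepsilon\vz'$.
\end{enumerate}
Return $\vz$.
\end{tcolorbox}

We denote by $\vz^t$ the profile after $t$ iterations. Any optimal solution may be chosen in step 1.

\subsection{Proof of Correctness and Rate of Convergence}\label{sec:proof}

The next statement contains Theorem 15 of \cite{FMRS25}, since $1/\delta\ge1$.

\begin{theorem}\label{thm:main}
Let $\delta,\rho\in(0,1]$ and $\varepsilon=\rho/2$. Every iteration of Algorithm 1 satisfies
\[
V(\vz^{t+1})\le\Big(1-\frac\rho2\Big)V(\vz^t),
\]
and the algorithm returns a $\delta$-NE after at most $\big\lceil\frac2\rho\ln\frac1\delta\big\rceil$ iterations.
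\end{theorem}

The proof needs one lemma.

\begin{lemma}\label{lem:step}
Let $\rho\in(0,1]$ and $0\le\varepsilon\le\rho/2$. If $\vz,\vz'$ are profiles with $g_{ij}(\vz')\le0$ for all $(i,j)\in B^\rho(\vz)$, then
\[
V\big((1-\varepsilon)\vz+\varepsilon\vz'\big)\le(1-\varepsilon)V(\vz).
\]
\end{lemma}

\begin{proof}
By linearity, the value of $g_{ij}$ at the new profile is
\[
(1-\varepsilon)\,g_{ij}(\vz)+\varepsilon\,g_{ij}(\vz')\le
\begin{cases}
(1-\varepsilon)V(\vz) & \text{if }(i,j)\in B^\rho(\vz),\text{ by the hypothesis},\\[3pt]
(1-\varepsilon)\big(V(\vz)-\rho\big)+\varepsilon & \text{otherwise, by \eqref{eq:slack} and }g_{ij}\le1.
\end{cases}
\]
The second bound is at most the first, because $\varepsilon\le\rho/2\le(1-\varepsilon)\rho$. Now take the maximum over $(i,j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An equilibrium $\vz^*$ satisfies $g_{ij}(\vz^*)\le V(\vz^*)=0$ for all $(i,j)$, so it is feasible in step 1 with $\gamma=0$. The optimal $\gamma$ is therefore at most $0$, and Lemma~\ref{lem:step} gives the contraction. As $V(\vz^0)\le1$, we get $V(\vz^t)\le(1-\rho/2)^t\le e^{-\rho t/2}$. This is at most $\delta$ once $t\ge\frac2\rho\ln\frac1\delta$, so by then the algorithm has stopped, and its output is a $\delta$-NE.
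\end{proof}

The factor $1-\rho/2$ cannot be improved.

\begin{observation}
There are a $2\times2$ game and a starting profile on which Algorithm 1, with $\varepsilon=\rho/2$, has $V(\vz^t)=(1-\rho/2)^t$ and takes at least $\frac1\rho\ln\frac1\delta$ iterations.
\end{observation}

\begin{proof}
Take $\mR=\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$, so that $V(\vx,\vy)=x_2$, and start from $\vx=\ve_2$. A step leaves at least a fraction $1-\rho/2$ of the mass $x_2$ in place, so the contraction holds with equality. The bound on the iterations follows from $1-\rho/2\ge e^{-\rho}$ for $\rho\in(0,1]$.
\end{proof}

\subsection{Decaying Schedules}\label{sec:decay}

Algorithms 3 and 4 of \cite{FMRS25} work in epochs $k=1,\dots,K$, where $K$ is the least positive integer with $2^{-K}\le\delta$. Epoch $k$ runs Algorithm 1 from the current profile, with accuracy $2^{-k}$, tolerance $\rho_k$ and step size $\rho_k/2$. Algorithm 3 takes $\rho_k=\rho$, and Algorithm 4 takes $\rho_k=2^{-k/2}$. Their Theorems 19 and 20 are contained in the following corollary.

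\begin{corollary}
Both algorithms return a $\delta$-NE. Algorithm 3 multiplies the gap by at most $1-\rho/2$ in every iteration and takes at most $\frac3\rho\log_2\frac2\delta$ iterations. Algorithm 4 takes at most $15/\sqrt\delta$ iterations.
\end{corollary}

\begin{proof}
The final gap is at most $2^{-K}\le\delta$. Epoch $k$ starts with gap at most $2^{-(k-1)}$, and by Theorem~\ref{thm:main} each of its iterations multiplies the gap by at most $1-\rho_k/2$. It therefore lasts at most $\lceil(2\ln2)/\rho_k\rceil\le3/\rho_k$ iterations. Since $2^K\le2/\delta$, the two totals are at most
\[
\frac{3K}{\rho}\le\frac3\rho\log_2\frac2\delta
\qquad\text{and}\qquad
3\sum_{k=1}^K2^{k/2}\le\frac{3\cdot2^{K/2}}{1-2^{-1/2}}\le\frac{15}{\sqrt\delta}.\qedhere
\]
\end{proof}

\section{Conclusions}

The convergence of descent on the duality gap comes down to one case distinction on pairs of pure strategies, which also gives the exact worst-case contraction factor. The argument uses only that $\gamma\le0$ in step 1. The same guarantee thus holds if the solver stops at its first feasible point with $\gamma\le0$, or if $\vz'$ is an equilibrium of the subgame of $\rho$-best responses. We have not tested whether either choice saves time in practice.

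\appendix

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Lemma~\ref{lem:step} does not use the existence of equilibria, so it can be used to prove it. The argument follows the classical inductive proofs of Loomis \cite{L46} and Owen \cite{O67}.

\begin{proof}
We use induction on $m+n$. By compactness, some profile $\vz$ minimizes $V$. If all slacks at $\vz$ are zero, as happens when $m=n=1$, then both regrets vanish and $V(\vz)=0$. Otherwise choose $\rho\in(0,1]$ smaller than the largest slack. Then $B^\rho(\vz)$ indexes a nonempty proper submatrix of $\mR$, which by induction has a profile of gap zero. Padding this profile with zeros gives a profile $\vz'$ with $g_{ij}(\vz')\le0$ on $B^\rho(\vz)$. By minimality and Lemma~\ref{lem:step}, $V(\vz)\le(1-\rho/2)V(\vz)$, and so $V(\vz)=0$.
\end{proof}

\end{document}
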